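# Self-Referential Knowledge Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dong's logic of knowledge pooling, a sender shares every formula she knows, including formulas about the effect of her sharing. The truth condition for agent-dependent knowledge is therefore an equation, and this paper studies its solutions. On a class of models defined by formulas of individual and distributed knowledge, every model has a unique solution exactly when agent-dependent knowledge collapses into distributed knowledge throughout the class. Finite models always have a solution, and for two agents its uniqueness is coNP-complete. For every non-empty loop-free digraph, we construct an infinite two-agent model whose solutions correspond bijectively to the kernels of the digraph. Hence some countable model has no solution, solvability of computable models is $\Sigma^1_1$-complete, and one explicit model is solvable exactly when the continuum hypothesis fails.

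## 1 Motivation

What does an agent disclose when she discloses everything she knows? Part of her knowledge concerns the consequences of that very disclosure. A server may know that answering a customer would leak a secret, and this knowledge is then part of the answer.

Dong [8] formalises sharing by a modality $K^a_b$ of *agent-dependent knowledge*. The formula $K^a_b\varphi$ holds when $\varphi$ is true at all states that $b$ considers possible and that satisfy every formula known to $a$. These formulas come from the whole language, so they may contain $K^a_b$. Dong's sharing update and permission to share rest on the same set of formulas.

**Example 1.1** [Matching Records] A server $a$ holds a record $i\in\{1,2,3\}$ and a customer $b$ holds a record $j\in\{1,2,3\}$. The confidential fact $p$ is that $i=j$, and the language has no names for records.

On one account, the server knows the same formulas whichever record she holds, and sharing them leaks nothing. On another, record 1 is special. Exactly when she holds it, she knows
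$$p\to K^a_bp,$$
that is, "if our records match, you would learn this from me." Sharing this formula reveals her record, which makes the formula true. Both accounts satisfy the truth conditions.

> **Research Question:** When does sharing all that the sender knows determine what the receiver learns?

The question has two parts:

1. When is there at most one consistent account?
2. Is there always at least one?

The usual response to such circularity is to exclude the operator from messages. Galimullin and Kuijer [11] do this for distributed knowledge, having observed that their semantics would otherwise be underdetermined. We keep the equation and investigate its solutions.

Section 2 defines solutions and shows that saturated models have one. Section 3 shows that no axioms of individual and distributed knowledge can ensure uniqueness without making $K^a_b$ redundant. Section 4 settles the complexity of uniqueness on finite two-agent models, and shows that on infinite ones the solutions can form an arbitrary family, including the empty one. Section 5 discusses related work and Section 6 concludes.

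## 2 Theory of Solutions

### 2.1 Agent-dependent Knowledge as an Equation

**Definition 2.1** [Language and Models, after [8]] Fix a countably infinite set of atoms and a finite set $\mathcal I$ of agents. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid D_G\varphi\mid K^a_b\varphi,$$
where $a,b\in\mathcal I$ and $\emptyset\ne G\subseteq\mathcal I$. We write $\hat K_a$ for $\neg K_a\neg$. A formula is *basic* if it contains no operator $K^a_b$.

A *model* $M=\langle W,\{R_a\}_{a\in\mathcal I},V\rangle$ consists of a non-empty set, equivalence relations on it, and a valuation.

The *standard clauses* interpret atoms and connectives as usual, $K_a$ as the box of $R_a$, and $D_G$ as the box of the relation $D_G=\bigcap_{a\in G}R_a$. They fix the truth of all basic formulas. Put
$$K_aw=\{\psi\in\mathcal L\mid w\models K_a\psi\},$$
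and let $s\equiv_{a:w}u$ mean that $s$ and $u$ agree on every member of $K_aw$. Dong's clause is
$$w\models K^a_b\varphi\quad\text{iff}\quad(R_b\cap{\equiv_{a:w}})[w]\subseteq\|\varphi\|.\tag{AD}$$

**Definition 2.2** [Solutions] A *solution* on $M$ is a relation ${\models}\subseteq W\times\mathcal L$ satisfying the standard clauses and (AD).

A *candidate* is a family ${\approx}=\{\approx_a\}_{a\in\mathcal I}$ of equivalence relations with $R_a\subseteq{\approx_a}$. It defines a truth relation $\models_\approx$ by ordinary recursion, with $K^a_b$ read as the box of $R_b\cap{\approx_a}$. The candidate is *stable* if, under $\models_\approx$,
$$w\approx_au\quad\text{iff}\quad K_aw=K_au\qquad\text{for all }a,w,u.$$

**Lemma 2.3** *The map ${\approx}\mapsto{\models_\approx}$ is a bijection from stable candidates to solutions.*

**Proof.** Take any truth relation satisfying the standard clauses. By reflexivity, $w\equiv_{a:w}u$ iff $u$ satisfies all of $K_aw$. Whichever of $K_a\psi$ and $\neg K_a\psi$ holds at $w$ belongs to $K_aw$. So $u$ satisfies all of $K_aw$ iff $K_aw=K_au$.

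Thus (AD) says that $K^a_b$ is the box of $R_b\cap\{(w,u)\mid K_aw=K_au\}$. Every stable candidate therefore gives a solution. Conversely, by induction on formulas, every solution is induced by its own relations of equal knowledge, and these form the only stable candidate inducing it. ∎

**Example 2.4** [Matching Records, Cont'd] Let $W=\{1,2,3\}^2$, let $a$ see the first coordinate and $b$ the second, and let $p$ hold on the diagonal. Other atoms are false. A candidate is a pair of partitions of $\{1,2,3\}$.

At $(i,j)$, the formula $K_a(p\to K_b\psi)$ says that $K_b\psi$ holds at $(i,i)$. This and the symmetric fact force the two partitions of a stable candidate to be equal. Given a common partition, each permutation preserving it preserves all formulas. So the discrete partition is unstable and the one-block partition is stable.

Under the partition $\{\{i\},\{j,k\}\}$, the formula $K^a_bp$ holds only at $(i,i)$. Each agent then knows $p\to K^a_bp$ exactly when holding $i$, while $j$ and $k$ remain symmetric. This partition is also stable, so the model has exactly four solutions.

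### 2.2 Restricted Messages

Let $w\approx^0_au$ mean that $a$ knows the same *basic* formulas at $w$ and $u$. This candidate gives the *restricted semantics* $\models_0$, in which only basic formulas are shared. Every stable candidate satisfies ${\approx_a}\subseteq{\approx^0_a}$.

A model is *saturated* if every set of basic formulas that is finitely satisfiable in a class $D_G[w]$ is satisfiable in that class. Finite models are saturated, and every model has a saturated elementary extension [3, §§2.5–2.6]. Let $Z_0$ be agreement on basic formulas. On a saturated model:

- **(S1)** $Z_0$ is a bisimulation for all relations $D_G$.
- **(S2)** If $s\approx^0_at$, then $sR_at'$ and $t'Z_0t$ for some $t'$.

(S1) is the Hennessy–Milner property. For (S2), each basic $\psi$ true at $t$ makes $\hat K_a\psi$ true at $s$, and saturation applies.

**Lemma 2.5** *Let $\approx$ be a candidate and $Z$ a bisimulation for all $D_G$ that is contained in every $\approx_a$. Suppose that whenever $s\approx_at$, there is $t'$ with $sR_at'Zt$. Then $s\approx_at$ implies $K_as=K_at$ under $\models_\approx$.*

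**Proof.** Let $sZs'$ and $u\in(R_b\cap{\approx_a})[s]$. Choose $u'\in R_b[s']$ with $uZu'$. Then $u'\approx_au\approx_as\approx_as'$. The back condition is symmetric. So $Z$ is also a bisimulation for each $R_b\cap{\approx_a}$, and it preserves all of $\mathcal L$. Hence $sR_at'Zt$ gives $K_as=K_at'=K_at$. ∎

**Proposition 2.6** *On a saturated model, $\models_0$ is a solution.*

**Proof.** Lemma 2.5, with $Z=Z_0$, gives one direction of stability. The other follows from the definition of $\approx^0$. ∎

### 2.3 Permission to Share

In [8], the update $a\triangleright b$ at $w$ makes $(R_b\cap{\equiv_{a:w}})[w]$ the new $b$-class of $w$. A constant $\mathsf O$ holds at the states that have a successor in an ideal relation $O$. The permission $P(a\triangleright b)$ is defined as $[a\triangleright b]\hat K_b\mathsf O$.

We use the confidentiality norm $O=\{(s,s)\mid s\notin V(p)\}$. Under any solution,
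$$P(a\triangleright b)\text{ holds at }w\quad\text{iff}\quad w\models\neg K^a_bp.$$
Sharing is thus permitted exactly when it would not reveal $p$. At the state $(1,1)$ of Example 2.4, three solutions permit it and one forbids it.

## 3 Uniqueness and Collapse

Call a model *collapsed* if $K^a_b\psi\leftrightarrow D_{\{a,b\}}\psi$ holds everywhere under $\models_0$, for all $a,b$ and all basic $\psi$.

**Theorem 3.1** *Let $\Sigma$ be a set of basic formulas. Let $\mathcal C$ be the class of all models, or of all finite models, in which $\Sigma$ holds at every state. The following are equivalent.*

1. *Every model in $\mathcal C$ has exactly one solution.*
2. *Every model in $\mathcal C$ has at most one solution.*
3. *Every solution on a model in $\mathcal C$ makes $K^a_b\varphi\leftrightarrow D_{\{a,b\}}\varphi$ true everywhere, for all $a,b,\varphi$.*
4. *Every model in $\mathcal C$ is collapsed.*

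The proof rests on two lemmas.

**Lemma 3.2** *A collapsed model has exactly one solution, and in it $K^a_b\varphi$ and $D_{\{a,b\}}\varphi$ are equivalent for all $a,b,\varphi$.*

**Proof.** Let $\varphi^D$ result from $\varphi$ by replacing each $K^a_b$ with $D_{\{a,b\}}$. For any candidate contained in $\approx^0$,
$$D_{\{a,b\}}\subseteq R_b\cap{\approx_a}\subseteq R_b\cap{\approx^0_a}.$$
The boxes of the two outer relations agree on basic formulas. By induction, $\varphi$ and $\varphi^D$ are equivalent under $\models_\approx$. So all solutions equal $\models_0$. Since every formula is equivalent to a basic one under $\models_0$, the candidate $\approx^0$ is stable. ∎

**Lemma 3.3** *Let $M$ be saturated and not collapsed. Then there is a model $M'$ with at least two solutions and at most $4|W|$ states, each of which agrees on basic formulas with a state of $M$.*

**Proof.** There are agents $a\ne b$, a basic $\psi$, a state $w\models D_{\{a,b\}}\psi$, and a state $u\in(R_b\cap{\approx^0_a})[w]$ falsifying $\psi$. Put $\chi=D_{\{a,b\}}\psi$ and $Q={\approx^0_a}\cap{\approx^0_b}$.

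Call $s$ *mixed* if $\chi$ takes both truth values on $Q[s]$. Thus $w$ and $u$ are mixed. For $i\in\{a,b\}$, call $s$ *$i$-near* if $s\approx^0_it$ for some mixed $t$. Being mixed, being $i$-near and satisfying $\chi$ are all invariant under $Z_0$ and under $D_{\{a,b\}}$.

The states of $M'$ are the pairs $(s,X)$, with $s\in W$ and $X\subseteq\{a,b\}$, such that:

- **(a)** $s$ is $i$-near for each $i\in X$;
- **(b)** if $s$ is mixed and $X\ne\emptyset$, then $X=\{a,b\}$ iff $s\models\chi$.

Atoms are inherited from $s$. For each $i\in\mathcal I$, put
$$(s,X)R'_i(t,Y)\quad\text{iff}\quad sR_it\text{ and }X\cap\{i\}=Y\cap\{i\}.$$

*The first solution.* Given a state $(s,X)$ and $t\in D_G[s]$, we find a state $(t,Y)$ with $Y\cap G=X\cap G$.

- If $a,b\in G$, take $Y=X$.
- If $X\cap G=\emptyset$, take $Y=\emptyset$.
- Otherwise $G\cap\{a,b\}=\{i\}\subseteq X$, and $t$ is $i$-near. Take $Y=\{a,b\}$ if $t$ is mixed and satisfies $\chi$, and $Y=\{i\}$ if not.

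So the projection maps $D'_G[(s,X)]$ onto $D_G[s]$. It therefore preserves basic formulas, and $M'$ is saturated. By Proposition 2.6, $\models_0$ is a solution on $M'$.

*The second solution.* Define a candidate by
$$(s,X)\approx_i(t,Y)\quad\text{iff}\quad s\approx^0_it\text{ and }X\cap\{i\}=Y\cap\{i\}.$$
Let $Z$ relate $(s,X)$ to $(t,X)$ whenever $sZ_0t$. Conditions (a) and (b) are $Z_0$-invariant, so (S1) and (S2) give the hypotheses of Lemma 2.5. Hence $i$ has the same knowledge at $\approx_i$-related states.

For the converse, evaluate $\mu=\neg K^a_b\chi\wedge\neg K^a_b\neg\chi$ under $\models_\approx$. The $K^a_b$-successors of $(s,X)$ are the states $(t,X)$ of $M'$ with $t\in(R_b\cap{\approx^0_a})[s]$. The latter set lies in $Q[s]$ and, by (S2) for $b$, meets every $Z_0$-class in $Q[s]$. Together with (b), this yields
$$(s,X)\models_\approx\mu\quad\text{iff}\quad s\text{ is mixed and }X=\emptyset.$$
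If $s$ is $i$-near, then $R_i[s]$ contains a mixed state by (S2). In that case $\hat K_i\mu$ holds at $(s,X)$ iff $i\notin X$.

Now suppose $K_i(s,X)=K_i(t,Y)$. Then $s\approx^0_it$. If $i$ belongs to $X$ or $Y$, both $s$ and $t$ are $i$-near, and the formula $\hat K_i\mu$ shows that $i$ belongs to both. So $(s,X)\approx_i(t,Y)$, and $\approx$ is stable.

*The solutions differ.* By (b), $K^a_b\chi$ holds at $(w,\{a,b\})$ under $\models_\approx$. Under $\models_0$ it fails there, because $(u,\{b\})$ is a successor falsifying $\chi$. ∎

**Proof of Theorem 3.1.** By Lemma 3.2, (4) implies (1) and (3). Clearly (1) implies (2).

Suppose some $M\in\mathcal C$ is not collapsed. If $M$ is infinite, replace it by a saturated elementary extension. This keeps $\Sigma$ true everywhere and keeps the two states witnessing the failure of collapse. Now Proposition 2.6 refutes (3), and Lemma 3.3 refutes (2). ∎

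## 4 Complexity, Kernels, and Paradox

Theorem 3.1 concerns classes of models. We now turn to individual models, with $\mathcal I=\{a,b\}$ throughout.

### 4.1 Diagrams

We first isolate models whose self-reference is confined to designated 4-cycles.

**Definition 4.1** [Diagram] A *diagram* $\Delta$ is a simple bipartite graph on *$a$-vertices* and *$b$-vertices*, none isolated, with the following data.

- Each vertex has one of finitely many *colours*. Colours are atoms other than $p$, and none occurs on both sides.
- There is a non-empty family of disjoint *squares*. A square $c$ consists of $a$-vertices $A^0_c,A^1_c$, $b$-vertices $B^0_c,B^1_c$, and all four edges between them.
- The vertices $A^i_c$ share one colour and the vertices $B^i_c$ another. No other vertex has either colour.
- The remaining edges are called *plain*. No plain edge joins two square vertices.

The model $M(\Delta)$ has the edges as states. Two edges are $R_a$-related if they share their $a$-end, and $R_b$-related if they share their $b$-end. An edge satisfies the colours of its ends, and $p$ holds exactly on the edges $A^i_cB^i_c$. No other atoms hold.

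For a set $E$ of squares, let $\Delta_E$ be the following Kripke structure on the *vertices*. Its atoms are the colours and a *mark*, which holds at the vertices of squares in $E$. Its two symmetric relations are given by the $p$-edges and by the other edges. Let $\sim_E$ be modal equivalence in $\Delta_E$. Call $E$ a *fixed point* if
$$E=\{c\mid A^0_c\sim_EA^1_c\}.$$

**Lemma 4.2** *The solutions on $M(\Delta)$ correspond bijectively to the fixed points. In the solution corresponding to $E$, the formula $\neg K^a_bp$ holds at $A^0_cB^0_c$ iff $c\in E$.*

**Proof.** For any set $E$ of squares, define $\models_E$ as follows. Read $K^a_b$ as the box of the equivalence relation whose only non-singleton classes are $\{A^0_cB^j_c,A^1_cB^j_c\}$ for $c\in E$ and $j=0,1$. For $K^b_a$, use the classes $\{A^j_cB^0_c,A^j_cB^1_c\}$. Read $K^a_a$ and $K^b_b$ as $K_a$ and $K_b$, as every candidate does. The *theory* of a vertex is the set of formulas true at all its edges.

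*Step 1. Two vertices on the same side have the same $\models_E$-theory iff they are $\sim_E$-related.*

The formula $e=\neg K^a_bp\wedge\neg K^a_b\neg p$ holds exactly on the edges with two marked ends. For a modal formula $\alpha$ of $\Delta_E$, let $\alpha^a$ be the set of edges whose $a$-end satisfies $\alpha$, and define $\alpha^b$ likewise. Write $\langle+\rangle$ and $\langle-\rangle$ for the two diamonds of $\Delta_E$. Identifying formulas with their extensions, we have
$$\hat K_a(\pm p\wedge\alpha^a\wedge\beta^b)=(\alpha\wedge\langle\pm\rangle\beta)^a,\tag{1}$$
and symmetrically for $b$. By induction on $\alpha$, all the sets $\alpha^a,\alpha^b$ are $\mathcal L$-definable; the mark is expressed by $\hat K_ae$ or $\hat K_be$.

Conversely, every formula of $\mathcal L$ defines a Boolean combination of $p$ and such sets. This holds for atoms and for $e$. Equation (1) and disjunctive normal forms handle $K_a$ and $K_b$. The other operators reduce to these by
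$$D_{\{a,b\}}\varphi\leftrightarrow\varphi,\qquad K^a_b\varphi\leftrightarrow\varphi\wedge(e\to K_b(e\to\varphi)),$$
and symmetrically for $K^b_a$. By (1) again, the formulas $K_a\varphi$ define exactly the sets $\alpha^a$, and likewise for $b$. This proves Step 1.

*Step 2. Regard a candidate $\approx$ as a relation on vertices, and suppose*
$$E=\{c\mid A^0_c\approx A^1_c\}=\{c\mid B^0_c\approx B^1_c\}.$$
*Suppose also that, for at least one of $\models_\approx$ and $\models_E$, all $\approx$-related vertices have equal theories. Then ${\models_\approx}={\models_E}$.*

Related vertices have the same colour. We prove two statements by simultaneous induction on $\varphi$:

- (i) Both truth relations give $\varphi$ the same extension.
- (ii) This extension does not separate two plain edges whose corresponding ends are related.

Atoms, connectives and $D_{\{a,b\}}$ are immediate. For $K_a\psi$ and $K_b\psi$, (i) follows by induction and (ii) from the assumption on theories.

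Consider $K^a_b\psi$. At a square edge the two accessibility relations agree, because the only square neighbours of $B^j_c$ are $A^0_c$ and $A^1_c$. At a plain edge, every $\models_\approx$-successor has related ends, hence the same colours, and so is plain. By (ii) for $\psi$, the formula $K^a_b\psi$ agrees with $\psi$ on plain edges under both truth relations. This gives (i) and (ii). The case of $K^b_a$ is symmetric.

*Step 3. The correspondence.*

Let $\approx$ be stable. The formula $p\to K_b\psi$ is in the theory of $A^i_c$ iff $\psi$ is in the theory of $B^i_c$, and symmetrically. So $A^0_c\approx A^1_c$ iff $B^0_c\approx B^1_c$. Let $E$ be the set of such squares. Step 2 gives ${\models_\approx}={\models_E}$, and Step 1 then gives ${\approx}={\sim_E}$. Thus $E$ is a fixed point.

Conversely, let $E$ be a fixed point and take $\sim_E$ as the candidate $\approx$. Each square vertex has exactly one $p$-neighbour, so $A^0_c\sim_EA^1_c$ iff $B^0_c\sim_EB^1_c$. Steps 1 and 2 give ${\models_\approx}={\models_E}$, and Step 1 gives stability. The two constructions are inverse to each other. The last assertion of the lemma holds by the definition of $\models_E$. ∎

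### 4.2 Finite Models

**Theorem 4.3** *For finite two-agent models:*

1. *Deciding whether the solution is unique is coNP-complete.*
2. *Deciding whether $\neg K^a_bp$ holds at a given state in every solution is coNP-complete.*

By Section 2.3, the second problem asks whether sharing is permitted on every consistent account.

**Proof.** Stability can be checked in polynomial time. Compute bisimilarity in the model expanded by all relations interpreting modalities. Then $K_is=K_it$ iff $R_i[s]$ and $R_i[t]$ meet the same bisimilarity classes. By Lemma 2.3 and Proposition 2.6, both problems are in coNP.

For hardness, let $\Phi$ be a CNF formula with at least two clauses, none empty. We may assume that one clause consists of a single fresh variable. Order the clauses cyclically. For each literal occurrence $v$, let $\mathrm{Next}(v)$ be the set of occurrences in the next clause, and $\mathrm{Opp}(v)$ the set of occurrences of the complementary literal. Neither set contains $v$.

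For each $v$, take a set $X_v$ of three $a$-vertices, called *points*, with a colour of their own. For $x\in X_v$, define two families of sets of points:
$$\begin{aligned}\mathcal F^0_x={}&\{\{y\}\cup X_u\mid y\in X_v\setminus\{x\},\ u\in\mathrm{Next}(v)\}\\&\cup\{\{x,z\}\mid z\in X_u,\ u\in\mathrm{Next}(v)\}\\&\cup\{\{z\}\mid z\in X_u,\ u\in\mathrm{Opp}(v)\},\\[2pt]\mathcal F^1_x={}&\mathcal F^0_x\cup\{\{x\}\cup X_u\mid u\in\mathrm{Next}(v)\}\cup\{X_u\mid u\in\mathrm{Opp}(v)\}.\end{aligned}$$
Give each point $x$ a square, also indexed by $x$, and join the point $x$ to $B^0_x$ and $B^1_x$. For each $i\in\{0,1\}$ and $Y\in\mathcal F^i_x$, add a $b$-vertex $[x,i,Y]$ adjacent to $A^i_x$ and to the points of $Y$. These vertices share one new colour. The diagram has polynomial size.

Fix any set $E$ of squares. As the diagram is finite, $\sim_E$ is the largest bisimulation on $\Delta_E$. Call $v$ *split* if $X_v$ meets more than one $\sim_E$-class. Call $x\in X_v$ *alone* if it is equivalent to no other point of $X_v$.

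*Claim 1. For $x,y\in X_v$, we have $x\sim_Ey$ iff their squares are both in $E$ or both outside $E$.*

A point has a marked neighbour iff its square is in $E$, which gives one direction. For the other, the transposition $\pi=(x\,y)$ satisfies $\pi\mathcal F^i_z=\mathcal F^i_{\pi z}$ for every point $z$. So it extends to an automorphism of $\Delta$ exchanging the two squares and fixing all others. If the two squares have the same status, this is an automorphism of $\Delta_E$.

*Claim 2. For $x\in X_v$, we have $A^0_x\not\sim_EA^1_x$ iff*

- *$x$ is alone and some member of $\mathrm{Next}(v)$ is split, or*
- *some member of $\mathrm{Opp}(v)$ is split.*

Write $\overline Y$ for the set of $\sim_E$-classes meeting $Y$. We first show
$$A^0_x\sim_EA^1_x\quad\text{iff}\quad\{\overline Y\mid Y\in\mathcal F^0_x\}=\{\overline Y\mid Y\in\mathcal F^1_x\}.$$
Two back-and-forth steps give the forward direction. For the converse, enlarge $\sim_E$ by $(A^0_x,A^1_x)$, $(B^0_x,B^1_x)$, all pairs $([x,0,Y],[x,1,Y'])$ with $\overline Y=\overline{Y'}$, and their converses. The edges of the square are matched by exchanging the indices 0 and 1. Both $B$-vertices are adjacent to $x$. The remaining edges are matched by the assumed equality and by $\overline Y=\overline{Y'}$. So the enlarged relation is a bisimulation.

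By colours, $\{x\}\cup X_u$ can match only a set $\{y\}\cup X_u$ or a set $\{x,z\}$ with $z\in X_u$. It has no match exactly when $x$ is alone and $u$ is split. Likewise, for $u\in\mathrm{Opp}(v)$, the set $X_u$ has no match exactly when $u$ is split. This proves Claim 2.

Now let $E$ be a fixed point and $S$ its set of split occurrences. If $S=\emptyset$, then $E$ contains every square by Claim 2. If $v\in S$, then by Claim 1 some square of $X_v$ is in $E$ and some is not. Claim 2 then gives
$$\mathrm{Opp}(v)\cap S=\emptyset\quad\text{and}\quad\mathrm{Next}(v)\cap S\ne\emptyset.$$
So a non-empty $S$ meets every clause and has no complementary pair. Hence, if $\Phi$ is unsatisfiable, the set of all squares is the only possible fixed point. By the two claims, it always is one.

If $\Phi$ is satisfiable, fix a satisfying assignment and let $S$ contain one true occurrence from each clause. Choose any $x_v\in X_v$ for $v\in S$. Let $E$ omit exactly the squares of these points and all three squares of each $u$ with $\mathrm{Opp}(u)\cap S\neq\emptyset$. No such $u$ lies in $S$. By Claim 1, the split occurrences are those in $S$ and the alone points are the $x_v$. By Claim 2, $E$ is a second fixed point.

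Lemma 4.2 now proves (1). For (2), use the state $A^0_xB^0_x$, where $x$ is a point of the fresh unit clause. ∎

### 4.3 Infinite Models

A *kernel* of a digraph $(U,\to)$ is a set $S\subseteq U$ such that, for every $v$,
$$v\in S\quad\text{iff}\quad\text{no }u\text{ with }v\to u\text{ is in }S.$$

**Theorem 4.4** *For every non-empty loop-free digraph $\Gamma=(U,\to)$, there is a two-agent model $M_\Gamma$ with states $w_v$ ($v\in U$) such that*
$${\models}\ \longmapsto\ \{v\in U\mid w_v\models\neg K^a_bp\}$$
*is a bijection from the solutions on $M_\Gamma$ to the kernels of $\Gamma$. The model uses eight atoms and has $|U|+\aleph_0$ states. If $U\subseteq\mathbb N$, it is uniformly computable from $\Gamma$.*

Thus sharing is permitted at $w_v$ exactly when it is forbidden at every $w_u$ with $v\to u$. The construction gives each $v$ one *live* square, approximated by infinitely many *decoys*. Marking the live square of $u$ distinguishes it from its decoys. This breaks the symmetry of the live square of every $v$ with $v\to u$.

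**Proof.** For finite $F\subseteq U$, let $F(v)$ be 1 if $v\in F$ and 0 otherwise. The diagram has these squares:

- a decoy $(v,F,n)$ for each $v\in U$, finite $F\subseteq U$ and $n<\omega$;
- a live square $v^*=(v,\emptyset,\omega)$ for each $v\in U$.

For $v\in U$ and $i\in\{0,1\}$, add a $b$-vertex $H^i_v$ of colour $\mathsf h$ and an $a$-vertex $J^i_v$ of colour $\mathsf j$. Add the edges:

- **(E1)** $J^i_vH^i_v$;
- **(E2)** $A^i_cH^i_v$, for every square $c=(v,F,n)$;
- **(E3)** $J^{F(v)}_vB^j_c$, for every square $c=(u,F,n)$ with $v\to u$, and $j=0,1$.

Attach to each $A^i_c$ a new infinite ray $A^i_c,T^i_{c,0},T^i_{c,1},\dots$, whose new vertices alternate between two ray colours. Finally, for each decoy $c=(v,F,n)$, recolour $T^{F(v)}_{c,2n}$ with a new colour, the *flag*.

This diagram $\Delta$ has seven colours. Put $M_\Gamma=M(\Delta)$ and $w_v=A^0_{v^*}B^0_{v^*}$. The assertions on size and computability are immediate.

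Exactly one of the two $A$-vertices of a decoy has a flag on its ray. A modal formula detects this by following ray colours for the required number of steps. So no fixed point contains a decoy, and we need only consider sets $E=\{u^*\mid u\in S\}$ with $S\subseteq U$. By Lemma 4.2, it suffices to prove, for every such $S$ and every $v$,
$$A^0_{v^*}\sim_EA^1_{v^*}\quad\text{iff}\quad\text{no }u\text{ with }v\to u\text{ is in }S.\tag{2}$$

Suppose $v\to u$ and $u\in S$. The path $A^0_{v^*},H^0_v,J^0_v,B^0_{u^*}$ passes through the colours $\mathsf h,\mathsf j$ and ends at a marked vertex. A path of the same colours from $A^1_{v^*}$ must pass through $H^1_v$ and $J^1_v$. By (E3), the square neighbours of $J^1_v$ belong to squares with $v\in F$. These are decoys and so are unmarked. Hence $A^0_{v^*}\not\sim_EA^1_{v^*}$.

Conversely, suppose no successor of $v$ is in $S$, and fix $k<\omega$. Obtain $\Delta^k_E$ from $\Delta_E$ by restoring the ray colour at the flags of all decoys with $n\ge k$. The altered vertices are at distance more than $2k$ from every square vertex. So formulas of depth at most $2k$ keep their truth values at $A^0_{v^*}$ and $A^1_{v^*}$.

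We construct an automorphism of $\Delta^k_E$ exchanging these two vertices. First define a permutation $\pi$ of the squares, where $n=\omega$ counts as $n\ge k$:

- If $n<k$, let $\pi(u,F,n)=(u,F\triangle\{v\},n)$.
- If $n\ge k$ and $v\not\to u$, let $\pi$ fix $(u,F,n)$.
- If $v\to u$, then for each $F$ let $\pi$ map the squares $(u,F,n)$ with $n\ge k$ bijectively onto the squares $(u,F\triangle\{v\},n)$ with $n\ge k$. Both sets are countably infinite.

Let $\varepsilon_u$ be 1 if $u=v$ and 0 otherwise, and add indices modulo 2. For $c=(u,F,n)$, send
$$A^i_c\mapsto A^{i+\varepsilon_u}_{\pi c},\qquad B^i_c\mapsto B^{i+\varepsilon_u}_{\pi c},\qquad T^i_{c,m}\mapsto T^{i+\varepsilon_u}_{\pi c,m}.$$
Also send $H^i_u\mapsto H^{i+\varepsilon_u}_u$ and $J^i_u\mapsto J^{i+\varepsilon_u}_u$. This bijection respects the whole structure:

- It preserves the square edges with their $p$-values, the rays, (E1) and (E2).
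- For (E3), let $t\to u$ and $\pi(u,F,n)=(u,F',n')$. If $t\ne v$, then $F'(t)=F(t)$. If $t=v$, then $v\to u$, so $F'(t)=F(t)+1$. In both cases $F'(t)=F(t)+\varepsilon_t$, as required.
- Flags remain only for $n<k$. The flagged side $F(u)$ goes to side $F(u)+\varepsilon_u=(F\triangle\{v\})(u)$, which is the flagged side of the image.
- If $u\in S$, then $v\not\to u$, so $\pi u^*=u^*$. Thus $\pi E=E$, and marks are preserved.

Since $v\not\to v$, the automorphism exchanges $A^0_{v^*}$ and $A^1_{v^*}$. These vertices therefore agree in $\Delta_E$ on formulas of depth at most $2k$. As $k$ was arbitrary, (2) follows. ∎

**Corollary 4.5** *For two agents and eight atoms:*

1. *Some computable model has no solution.*
2. *For every non-empty set $X$ and every family $\mathcal F\subseteq 2^X$, there is a model with states $w_x$ ($x\in X$) whose solutions correspond bijectively to $\mathcal F$ through ${\models}\mapsto\{x\mid w_x\models\neg K^a_bp\}$.*
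3. *The set of indices of computable models that have a solution is $\Sigma^1_1$-complete.*
4. *There is an explicitly defined model of size $\aleph_2$ which, provably in ZFC, has a solution iff the continuum hypothesis fails.*

**Proof.** (1) The directed triangle has no kernel.

For the rest we use the familiar translation of clauses into digraphs [5, 2], allowing infinite clauses. For each variable $x$, take vertices $x,\bar x$ with arcs in both directions. For each clause $C$, take a triangle $C_0\to C_1\to C_2\to C_0$ and arcs from $C_0$ to the literals of $C$.

A kernel contains exactly one of $x,\bar x$. If it contains no literal of $C$, the conditions on the triangle are contradictory. Otherwise they have the single outcome that $C_2$ is in the kernel and $C_0,C_1$ are not. So kernels correspond bijectively to satisfying assignments.

(2) For each $Y\subseteq X$ outside $\mathcal F$, take the clause $\{\bar x\mid x\in Y\}\cup\{x\mid x\notin Y\}$.

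(3) A solution is a subset of $W\times\mathcal L$ satisfying arithmetical conditions, which gives the upper bound. For a computable tree $T\subseteq\omega^{<\omega}$ with root $r$, take variables $x_s$ ($s\in T$) and the following clauses:

- $\{x_r\}$;
- $\{\bar x_s\}\cup\{x_t\mid t\text{ is a child of }s\}$, for each $s$;
- $\{\bar x_s,\bar x_t\}$, for incomparable $s,t$.

The satisfying assignments are the infinite branches of $T$, and having an infinite branch is $\Sigma^1_1$-complete [15].

(4) For $\alpha<\beta<\omega_2$ and $n<\omega$, take the clauses
$$\{d_{\alpha\beta m}\mid m<\omega\},\qquad\{\bar d_{\alpha\beta n},x_{\alpha n},x_{\beta n}\},\qquad\{\bar d_{\alpha\beta n},\bar x_{\alpha n},\bar x_{\beta n}\}.$$
They are satisfiable iff there are $\aleph_2$ pairwise distinct infinite binary sequences. ∎

Restricting messages to basic formulas always defines a semantics, but it gives up the principle that the receiver obtains all the sender's knowledge.

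**Proposition 4.6** *On a model without a solution, some instance of $K_i\varphi\to K^i_j\varphi$ fails under $\models_0$.*

**Proof.** If all instances hold everywhere, every state in $(R_j\cap{\approx^0_i})[w]$ satisfies $K_iw$. Conversely, every state satisfying $K_iw$ is $\approx^0_i$-related to $w$, by the proof of Lemma 2.3. So $\models_0$ satisfies (AD), a contradiction. ∎

## 5 Related Work

### 5.1 Full Communication

Pooling by intersection of relations [1] involves no circularity. The gap between intersection and the exchange of formulas was studied by van der Hoek, van Linder and Meyer [12] and by Roelofsen [13]. Our collapsed models satisfy a pairwise form of their principle of full communication. Roelofsen and Wang [14] gave a contraction semantics for distributed knowledge on finite models, to which the solution of Proposition 2.6 is close in spirit.

### 5.2 Circular Truth Conditions

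The closest earlier result is the observation of Galimullin and Kuijer [11] that allowing distributed knowledge inside messages leaves their semantics underdetermined. Example 1.1 exhibits the same phenomenon for Dong's operator. Theorem 3.1 identifies exactly which basic theories exclude it, and Theorem 4.4 shows that the clause can also be contradictory. To our knowledge, these results and the complexity classifications are new.

Arbitrary announcement logic faces a similar circularity, and van Ditmarsch, van der Hoek and Kuijer [7] construct an extension whose quantifier ranges over all its formulas. Knowledge-based programs [9] may have zero, one or many implementations. There the circularity lies in a chosen program, whereas here the equation is fixed and only the model varies.

### 5.3 Kernels and Symmetry

Cook [6] connected semantic paradox with kernels. Bezem, Grabmayer and Walicki [2] established the correspondence between kernels and infinitary propositional theories that underlies Corollary 4.5. Our contribution is to realise kernels as solutions of (AD). The two-sided gadgets and their flips are inspired by Cai, Fürer and Immerman [4]. The use of $\mathrm{Next}$ and $\mathrm{Opp}$ follows the reduction for paths with forbidden pairs [10].

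## 6 Conclusions

Agent-dependent knowledge was introduced to lie between individual and distributed knowledge. With unrestricted messages, it is well defined throughout a class axiomatised by basic formulas only when it coincides with distributed knowledge there. A finite model always has a solution, although a leak can be self-fulfilling. An infinite model may admit no consistent account of what is shared, or of whether sharing is permitted.

Our messages range over the static language, as in the definition of $K_aw$ in [8]. If they may also contain $[a\triangleright b]$, the equation links a model to all its updates. We leave open whether every finite model still has a solution in that setting.

## References

[1] T. Ågotnes and Y. N. Wáng, Resolving distributed knowledge, *Artificial Intelligence* 252 (2017).

[2] M. Bezem, C. Grabmayer and M. Walicki, Expressive power of digraph solvability, *Annals of Pure and Applied Logic* 163 (2012).

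[3] P. Blackburn, M. de Rijke and Y. Venema, *Modal Logic*, Cambridge University Press, 2001.

[4] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, *Combinatorica* 12 (1992).

[5] V. Chvátal, On the computational complexity of finding a kernel, Report CRM-300, Université de Montréal, 1973.

[6] R. T. Cook, Patterns of paradox, *Journal of Symbolic Logic* 69 (2004).

[7] H. van Ditmarsch, W. van der Hoek and L. B. Kuijer, Fully arbitrary public announcements, *Advances in Modal Logic* 11 (2016).

[8] H. Dong, Permissible knowledge pooling, arXiv:2404.03418, 2024.

[9] R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi, Knowledge-based programs, *Distributed Computing* 10 (1997).

[10] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, On two problems in the generation of program test paths, *IEEE Transactions on Software Engineering* SE-2 (1976).

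[11] R. Galimullin and L. B. Kuijer, Varieties of distributed knowledge, *Advances in Modal Logic* 15 (2024); arXiv:2505.06619.

[12] W. van der Hoek, B. van Linder and J.-J. Meyer, Group knowledge is not always distributed (neither is it always implicit), *Mathematical Social Sciences* 38 (1999).

[13] F. Roelofsen, Distributed knowledge, *Journal of Applied Non-Classical Logics* 17 (2007).

[14] F. Roelofsen and Y. Wang, Contraction semantics for distributed knowledge, manuscript, ILLC, Amsterdam, 2005.

[15] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.
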